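# Majority-of-Three is Optimal: A One-Page Proof from Sauer's Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

The majority vote of three empirical risk minimizers, trained on independent samples, attains the optimal rate of realizable PAC learning. Aden-Ali et al. [2024] conjectured this, and Velegkas [2026] and Rawal and Zhivotovskiy [2026] proved it independently. Both proofs start from the classical generalization bound for a single minimizer and run a weighted recursion for the moments of the overlap of two error sets. We give a proof that needs neither the classical bound nor the recursion. It consists of one double count and one extremal argument, takes about a page, and uses only Sauer's lemma from VC theory.

## 1 Introduction

In realizable PAC learning [Valiant, 1984, Vapnik and Chervonenkis, 1971], one observes $n$ independent points from a distribution $P$, labeled by a target $f^\star$ from a class $\mathcal F$ of VC dimension $d$. The goal is to find a classifier $f$ for which

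$$\mathrm{err}_P(f):=P\{x: f(x)\neq f^\star(x)\}$$

is small with probability at least $1-\delta$. An empirical risk minimizer (ERM) outputs a member of $\mathcal F$ that fits the data, and its error is $O\big((d\log(n/d)+\log(1/\delta))/n\big)$ [Blumer et al., 1989]. Following Simon [2015], Hanneke [2016] removed the factor $\log(n/d)$ by voting over many ERMs. The resulting rate,

$$O\left(\frac{d+\log(1/\delta)}{n}\right), \tag{1}$$

is best possible [Ehrenfeucht et al., 1989]. Bagging also attains it [Larsen, 2023].

Aden-Ali et al. [2024] asked whether three ERMs on independent samples are enough. They obtained the optimal expected error and came within a doubly logarithmic factor of (1). Velegkas [2026] and Rawal and Zhivotovskiy [2026] closed the gap. They showed that the set on which two independent ERMs both err has mass $O((d+t)/n)$, except with probability $e^{-t}$.

**Main contribution.** We give a simpler proof of this overlap bound, for every class, distribution, ERM, sample size and confidence level. The new step is to regard the pairs of samples with a large overlap as the edges of a graph, and to bound the density of its densest part. This density satisfies an inequality in terms of itself, from which the tail bound is immediate.

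**Closest earlier work [Rawal and Zhivotovskiy, 2026].** The shortest earlier proof that we know is that of Rawal and Zhivotovskiy. Section 3.1 lists the steps of their proof, and of Velegkas's, that we remove, as well as the ideas that we keep. The constant improves as a by-product: when $n$ in (1) is the total sample size, theirs is $10^7$ and ours is below $12000$. Hanneke and Shaeiri [2026] give a short proof of (1) for a different learner, which votes over many subsamples.

## 2 Setting and main results

Fix a distribution $P$ on a measurable space $\mathcal X$, a class $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ of VC dimension $d$, a target $f^\star\in\mathcal F$, and an integer $n\ge1$. An ERM is any rule that assigns to each $S\in\mathcal X^n$, labeled by $f^\star$, a function $\widehat f_S\in\mathcal F$ that agrees with $f^\star$ on $S$. The rule may depend on the order of the sample. Its error set is

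$$B_S:=\{x\in\mathcal X:\widehat f_S(x)\ne f^\star(x)\}.$$

Our only regularity assumption is that $\{(S,x):x\in B_S\}$ is measurable. We take $d\geq1$, since for $d=0$ no ERM ever errs. Logarithms are natural.

We write $\mu:=P^n$ for the law of a sample. An *event* is a measurable set $E\subseteq\mathcal X^n$. For an event $E$ and a point $x$, let

$$E_x:=\{S\in E: x\in B_S\}$$

be the part of $E$ on which the ERM errs at $x$.

### 2.1 Main theorem

The following is Theorem 2.1 of Velegkas [2026], with an explicit constant.

**Theorem 2.1.** *If $S,T\sim P^n$ are independent, then for all $t\ge0$,*

$$\mathbb P\left\{P(B_S\cap B_T)>600\,\frac{d+t}{n}\right\}\le e^{-t}.$$

It yields the optimal rate for the pointwise majority vote, denoted by $\mathrm{Maj}$.

**Corollary 2.2.** *If $S_1,S_2,S_3\sim P^n$ are independent and $\delta\in(0,1)$, then with probability at least $1-\delta$,*

$$\mathrm{err}_P\big(\mathrm{Maj}(\widehat f_{S_1},\widehat f_{S_2},\widehat f_{S_3})\big)\le 3800\,\frac{d+\log(1/\delta)}{n}.$$

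### 2.2 A technical tool from Sauer [1972] and Shelah [1972]

We quote a single result.

**Lemma 2.3** (Sauer's lemma)**.** *For any $x_1,\dots,x_m\in\mathcal X$, not necessarily distinct, the number of vectors $(f(x_1),\dots,f(x_m))$ with $f\in\mathcal F$ is at most $\sum_{j=0}^d\binom mj$.*

## 3 Proof overview

Let $\lambda=600(d+t)/n$, and join two samples $S,T$ by an edge when $P(B_S\cap B_T)>\lambda$. Let $\nu(E)$ be the probability that two independent samples form an edge inside $E$. We want $\nu(\mathcal X^n)\le e^{-t}$, and we prove the stronger statement that

$$M:=\sup_{E:\ \mu(E)>0}\frac{\nu(E)}{\mu(E)^{3/2}}\le e^{-t}.$$

Events with $\mu(E)<e^{-2t}$ are harmless, because $\nu(E)\le\mu(E)^2$. For any other event, draw $x\sim P$ and pass from $E$ to $E_x$. Each edge survives with probability greater than $\lambda$, by the definition of an edge. So on average the numerator keeps at least a $\lambda$ fraction of its value. A double count (Lemma 4.1) shows that on average the denominator keeps at most a $\frac{13}{15}\lambda$ fraction. The ratio at $E$ is therefore at most $\frac{13}{15}M$, and the supremum is determined by the harmless events.

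The exponent $3/2$ has two roles. It is below $2$, which disposes of rare events, and it is above $4/3$, which makes the integral in Lemma 4.1 converge.

### 3.1 Comparison with the Analyses of Velegkas [2026] and Rawal and Zhivotovskiy [2026]

Both earlier proofs take the following steps.

1. They transfer the classical PAC bound for one ERM to a conditional distribution.
2. They combine it with a reverse Markov inequality to bound the level sets of $x\mapsto\mu(E_x)/\mu(E)$.
3. They expand the $k$-th moment of the overlap as an integral over $k$-tuples of points.
4. They integrate out one point at a time. Each step costs a factor involving $\log(1/\mu(E))$ for an ever rarer event $E$, so they design a family of weights to carry these logarithms through the recursion.
5. They convert moments into tails.

Here a direct count replaces steps 1 and 2, and the bound on $M$ replaces steps 3 to 5. The second replacement is the main simplification. It never conditions on an event of probability below $e^{-2t}$, so there are no accumulating logarithms to track.

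Several ingredients come from earlier work. The reduction to pairwise overlaps goes back to Simon [2015]. Level sets of the pointwise error probability were used by Aden-Ali et al. [2024]. Lemma 4.1 is a variant of the conditional estimates of Velegkas [2026, Lemma 4.3] and Rawal and Zhivotovskiy [2026, Lemma 3.1], which we prove from scratch. The count in its proof is the classical ghost-sample argument [Vapnik and Chervonenkis, 1971, Blumer et al., 1989] with $k$ ghost points. Related counts appear in Auer and Ortner [2007] and Hanneke and Shaeiri [2026].

The bound on $M$ combines two devices from extremal graph theory. Maximizing the number of edges divided by a power of the number of vertices gives the $\alpha$-maximal graphs of Tomon [2022]. Passing to the neighborhood $E_x$ of a random point is dependent random choice [Fox and Sudakov, 2011].

## 4 Formal Proof Details

We begin with an estimate for a single ERM.

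**Lemma 4.1.** *Let $k\ge4d$ be an integer, and let $E$ be an event with $\mu(E)\ge e^{-k}$. Then*

$$\int\mu(E_x)^{3/2}\,dP(x)\le\frac{130k}{n}\,\mu(E)^{3/2}.$$

*Proof.* Put $\alpha(x):=\mu(E_x)/\mu(E)$ and $N:=n+k$. Fix $u\in(0,1)$, let $R:=\{x:\alpha(x)>u\}$, and write $P(R)=yk/N$. We claim that

$$y\le(e^2/u)^{4/3}. \tag{2}$$

We may assume $y\geq1$. Draw $X_1,\dots,X_N$ independently from $P$. Call a $k$-element set $I\subseteq\{1,\dots,N\}$ *bad* if every $X_i$ with $i\in I$ lies in $R$ and is misclassified by the ERM trained on $(X_i)_{i\notin I}$. Let $W$ be the number of bad sets.

Each $I$ is bad with probability $\mathbb E_S[P(B_S\cap R)^k]$. By Fubini's theorem, $\mathbb E[P(B_S\cap R)\mid S\in E]=\int_R\alpha\,dP\ge uP(R)$. Restricting to $E$ and applying Jensen's inequality, we get

$$\mathbb E\,W=\binom Nk\,\mathbb E_S\big[P(B_S\cap R)^k\big]\ge\Big(\frac Nk\Big)^k\mu(E)\,\big(uP(R)\big)^k\ge\Big(\frac{uy}{e}\Big)^k.$$

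For an upper bound, let $J:=\{i:X_i\in R\}$. A bad set $I$ is contained in $J$, and by consistency its ERM errs at exactly the indices in $I$. Distinct bad sets thus give distinct labelings of $(X_i)_{i\in J}$ by members of $\mathcal F$. Sauer's lemma gives

$$\mathbb E\,W\le\sum_{j=0}^d\mathbb E\binom{|J|}{j}=\sum_{j=0}^d\binom NjP(R)^j\le\sum_{j=0}^d\frac{(yk)^j}{j!}\le y^de^k\le\big(ey^{1/4}\big)^k.$$

Together the two bounds give $uy/e\le ey^{1/4}$, which is (2). Hence

$$\int\alpha^{3/2}\,dP=\frac32\int_0^1u^{1/2}\,P\{\alpha>u\}\,du\le\frac{3e^{8/3}k}{2N}\int_0^1u^{-5/6}\,du=\frac{9e^{8/3}k}{N}\le\frac{130k}{n}.\qquad\square$$

*Proof of Theorem 2.1.* Let $Z:=P(B_S\cap B_T)$, $\lambda:=600(d+t)/n$ and $k:=\lfloor4(d+t)\rfloor$. Then $k\ge4d$, $k\ge2t$ and $\lambda\ge150k/n$. For an event $E$, define

$$\nu(E):=\mathbb P\{S\in E,\ T\in E,\ Z>\lambda\}.$$

Independence gives $\nu(E)\le\mu(E)^2$. So there is a least $M\in[0,1]$ such that

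$$\nu(E)\le M\mu(E)^{3/2}\quad\text{for all events }E. \tag{3}$$

If $\mu(E)<e^{-2t}$, then $\nu(E)\le\mu(E)^2\le e^{-t}\mu(E)^{3/2}$. Otherwise $\mu(E)\ge e^{-k}$, and Fubini's theorem, (3) and Lemma 4.1 give

$$
\begin{aligned}
\lambda\,\nu(E)&\le\mathbb E\big[Z\,\mathbf 1\{S\in E,\ T\in E,\ Z>\lambda\}\big]=\int\nu(E_x)\,dP(x)\\
&\le M\int\mu(E_x)^{3/2}\,dP(x)\le\frac{13}{15}\,\lambda M\mu(E)^{3/2}.
\end{aligned}
$$

By the minimality of $M$, the two cases show that $M\le\max\{e^{-t},\frac{13}{15}M\}$. Thus $M\le e^{-t}$, and the theorem is (3) with $E=\mathcal X^n$. $\square$

*Proof of Corollary 2.2.* A wrong majority contains two wrong votes, so the error is at most $\sum_{i<j}P(B_{S_i}\cap B_{S_j})$. Use Theorem 2.1 with $t=\log(3/\delta)$ for each of the three terms. Outside a set of probability at most $\delta$, their sum is at most $1800(d+\log(3/\delta))/n$. Since $d\geq 1$, we have $1800(d+\log3)\le3800d$, and the claim follows. $\square$

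## 5 Conclusion

The optimality of majority-of-three follows from Sauer's lemma by a double count and an extremal argument. Consistency and the VC dimension enter only through Lemma 4.1. The extremal argument applies to two independent copies of any random set that satisfies the conclusion of that lemma. It would be interesting to find analogues of the lemma for other base learners, such as large-margin classifiers.

## References

Ishaq Aden-Ali, Mikael Møller Høgsgaard, Kasper Green Larsen, and Nikita Zhivotovskiy. Majority-of-three: The simplest optimal learner? In *Conference on Learning Theory*, pages 22–45, 2024.

Peter Auer and Ronald Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 66:151–163, 2007.

Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

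Andrzej Ehrenfeucht, David Haussler, Michael Kearns, and Leslie Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3):247–261, 1989.

Jacob Fox and Benny Sudakov. Dependent random choice. *Random Structures & Algorithms*, 38(1–2):68–99, 2011.

Steve Hanneke. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17(38):1–15, 2016.

Steve Hanneke and Amirreza Shaeiri. Adversarially robust PAC learning with optimal VC rates. *arXiv preprint arXiv:2609.24260*, 2026.

Kasper Green Larsen. Bagging is an optimal PAC learner. In *Conference on Learning Theory*, pages 450–468, 2023.

Divit Rawal and Nikita Zhivotovskiy. Majority-of-three is optimal. *arXiv preprint arXiv:2606.13614*, 2026.

Norbert Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1):145–147, 1972.

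Saharon Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41(1):247–261, 1972.

Hans U. Simon. An almost optimal PAC algorithm. In *Conference on Learning Theory*, pages 1552–1563, 2015.

István Tomon. Robust (rainbow) subdivisions and simplicial cycles. *arXiv preprint arXiv:2201.12309*, 2022.

Leslie G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability & Its Applications*, 16(2):264–280, 1971.

Grigoris Velegkas. Majority-of-three is an optimal PAC learner. In *Advances in Neural Information Processing Systems*, 2026.
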